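# Lee Inference with an Unknown Direction of Selection: The Exact Limit of Distribution-Free Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Lee bounds and conformalized Lee prediction sets assume that treatment moves selection in one direction. The standard relaxation lets the direction be an unknown function of covariates. This paper determines what valid inference can extract from that assumption, and from any other regular restriction on the support of the potential outcomes. Every valid procedure remains valid on the *sample closure* of the model, the set of distributions whose finite samples almost surely obey the restriction. The main theorem shows that this is the only obstruction. One procedure has finite-sample coverage and asymptotically attains the shortest prediction sets for individual treatment effects that the closure permits, provided the closure keeps the target stratum nonempty. Under conditional monotonicity, the generalized Lee bounds and the corresponding prediction sets are attainable if and only if the class of possible directions is Glivenko–Cantelli. With unrestricted directions and a continuous covariate, the assumption contributes nothing. The paper also gives a split-conformal rule with finite-sample coverage for every class of directions, and sharp rates for certifying the always-selected share under linear index models.

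## 1 Introduction

A treatment may bring some units into the observed sample and push others out. D. S. Lee (2009) excludes the second possibility and bounds the average effect for always-selected units. Under the same assumption, J. H. Lee (2026) constructs distribution-free prediction sets for their individual treatment effects (ITEs). He leaves two problems open: using the full observed distribution, and allowing selection in both directions. The second problem arises in the Job Corps data that both papers analyze, where Semenova (2025) rejects a common direction.

The usual remedy is *conditional monotonicity*: treatment raises selection on an unknown set $G$ of covariate values and lowers it elsewhere. The sign of the conditional selection effect identifies the direction, so the population analysis changes little. A procedure with a coverage guarantee, however, must also protect against directions that the sample cannot rule out. This paper asks how much of the identifying power survives that requirement.

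The first main result answers the question for a general family of models, those that confine all units to one unknown member of a given collection of sets. Examples include monotone selection, conditional monotonicity and rank preservation. A resampling argument shows that validity on such a model forces validity on its sample closure. Theorem 1 proves the converse. A single procedure, valid at every sample size, converges to the shortest length available to an analyst who knows the observed distribution and assumes only the closure. It needs no smoothness, margin condition or consistent first-stage estimator. The closure likewise determines the limit of confidence intervals for the average effect.

The second main result applies this to conditional monotonicity with $G$ in a class $\mathcal G$. Theorem 2 shows that the sharp population answers are attainable exactly when $\mathcal G$ is Glivenko–Cantelli for the covariate distribution. If $G$ is unrestricted and one covariate is continuous, every valid procedure must also be valid with no monotonicity at all.

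The third group of results is quantitative. Theorem 3 gives a split-conformal rule that estimates the direction and keeps coverage $1-\alpha$, with no separate error budget. Theorem 4 finds the cost of certifying the always-selected share when the direction follows a linear index in $q$ covariates. The minimax cost is of order $\sqrt{k\log q/n}$ for a $k$-sparse index. For a dense index, at Gaussian covariates and a zero selection effect, it is of order $q^{5/12}(\log q)^{1/3}/\sqrt n$.

Section 2 defines the models and their closures. Section 3 states the general optimality theorem, and Section 4 treats the unknown direction. Section 5 concludes, and the appendix contains the proofs.

### 1.1 Related Work

**Sample selection and generalized Lee bounds.** Zhang and Rubin (2003) give bounds with and without monotonicity. Semenova (2025) derives the sharp bounds under conditional monotonicity. She proves asymptotic normality under margin and first-stage rate conditions. Heiler, Kaufmann and Veliyev (2024) study the irregularity caused by units with no selection effect, and arXiv:2612.38350 treats efficient estimation. The present paper asks what the selection assumption delivers without conditions on the nuisance functions.

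**Prediction under partial identification.** Lei and Candès (2021) introduce conformal prediction of ITEs. Later work covers interval outcomes (Liu, de Paula and Tamer, 2025), monotone selection (J. H. Lee, 2026) and instruments (Y. Lee, Dobriban and Tchetgen Tchetgen, 2026). Ji, Lei and Spector (2023) use convex duality to obtain bounds that stay valid when nuisance estimates are wrong. An unknown direction makes the model nonconvex, and the identified set can then be unattainable.

**Limits of distribution-free inference.** Proposition 1 uses the sample–resample argument of Barber (2020). Related impossibility results concern model class risk (Müller, Luo and Barber, 2025) and ITEs in observational studies (Tao, Zhou and Yang, 2026). The contribution here is the converse, that resampling captures the entire loss. Its key step, Lemma 1, is similar in spirit to the testability of hereditary properties (Austin and Tao, 2010).

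**Tools.** Algorithm 1 inverts a test over completed potential outcome tables, as Rigdon and Hudgens (2015) do for binary outcomes. The equivalence of (a) and (b) in Theorem 2 is due to Talagrand (1987). Algorithm 2 minimizes a criterion of the kind used in empirical welfare maximization (Kitagawa and Tetenov, 2018). Theorem 4 uses the second moment method (Ingster and Suslina, 2003) and a quadratic statistic like that of Kong and Valiant (2018).

## 2 Setup, Support Models, and Predictive Target

A unit is $W=(X,U)$, with covariates $X\in\mathbb R^q$ and potential variables
$$U=(S(0),S(1),Y(0),Y(1))\in\mathcal U=\{0,1\}^2\times[0,1]^2 .$$
An unbounded outcome can be mapped increasingly into $[0,1]$, and lengths then refer to that scale. Let $\mu$ be the distribution of $W$ and $F$ that of $X$. A unit in arm $d$ reveals $(X,S(d),S(d)Y(d))$. The pair of distributions of these records is the observed distribution $O=O(\mu)$.

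**Assumption 1 (Random assignment).** The units are independent draws from $\mu$, and the assignment vector is independent of them.

We condition on the assignments and take $n$ units in each arm. With unequal arms, the upper bounds apply with the smaller size and the lower bounds with the larger.

Write $s_d(x)=\Pr\{S(d)=1\mid X=x\}$, $p_d=\mathbb E s_d(X)$ and $\Delta=s_1-s_0$. The always-selected stratum is $\mathcal A=\{S(0)=S(1)=1\}$. A unit is *marginal-in* if $S(1)>S(0)$ and *marginal-out* if $S(1)<S(0)$.

**Definition 1 (Support model).** A collection $\mathcal T$ of Borel subsets of $\mathbb R^q\times\mathcal U$ defines
$$\mathcal M=\{\mu:\mu(T)=1\text{ for some }T\in\mathcal T\},\qquad H_k=\bigcup_{T\in\mathcal T}T^k .$$

Thus $H_k$ lists the groups of $k$ units that can coexist under the model.

**Assumption 2 (Regularity).** Each $H_k$ is Borel. For each $(x_1,\dots,x_k)$, its section is closed in $\mathcal U^k$.

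No continuity in the covariates is required. Assumption 2 holds for monotone selection, for rank preservation, and for effects that are an unknown linear function of $X$. Both assumptions are maintained throughout.

The main example is $\mathcal M(\mathcal G)$, where $\mathcal G$ is a nonempty class of Borel subsets of $\mathbb R^q$. It is generated by the sets
$$T_G=\{X\in G,\ S(1)\ge S(0)\}\cup\{X\notin G,\ S(1)\le S(0)\},\qquad G\in\mathcal G .$$
Monotone selection is the case $\mathcal G=\{\mathbb R^q\}$, and unrestricted conditional monotonicity takes all Borel sets. Here Assumption 2 asks only that the tuples on which $\mathcal G$ realizes a given labeling form a Borel set. This holds for every class named below.

A prediction rule is a function $\varphi(x,y_0,y_1)\in[0,1]$. It gives the probability that $y_1$ belongs to the set reported for a selected control with record $(x,y_0)$. Subtracting $y_0$ turns this into a set for the ITE. Every deterministic or randomized prediction set has such a representation. For $p_0>0$, define the length and the coverage surplus by
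$$L_O(\varphi)=\mathbb E\Big[\int_0^1\varphi(X,Y(0),y)\,dy\ \Big|\ S(0)=1\Big],\qquad c(\varphi,\mu)=\int_{\mathcal A}(\varphi-1+\alpha)\,d\mu .$$

A procedure $\widehat\varphi$ is a data-dependent rule, assumed universally measurable. It is *valid on* $\mathcal M$ if $\mathbb E_\mu c(\widehat\varphi,\mu)\ge0$ for all $\mu\in\mathcal M$. Equivalently, it covers the ITE of an independent always-selected unit with probability at least $1-\alpha$.

A closed confidence interval is *honest on* $\mathcal M$ if it contains
$$\theta(\mu)=\mathbb E_\mu\{Y(1)-Y(0)\mid\mathcal A\}$$
with probability at least $1-\alpha$ whenever $\mu\in\mathcal M$ and $\mu(\mathcal A)>0$.

### 2.1 The Sample Closure

**Definition 2 (Sample closure).**
$$\overline{\mathcal M}=\{\mu:\mu^{\otimes k}(H_k)=1\text{ for every }k\}.$$

The closure contains $\mathcal M$. It can be larger because the set $T$ that accommodates a sample may change with the sample.

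**Proposition 1 (Validity extends to the closure).** At every $n$ and $\alpha$, a procedure that is valid on $\mathcal M$ is valid on $\overline{\mathcal M}$. An interval that is honest on $\mathcal M$ is honest on $\overline{\mathcal M}$.

Worst-case coverage is therefore the same on both models at each $n$, so asking only for uniform asymptotic coverage does not avoid the closure.

Let $\mathcal I(O)$ and $\overline{\mathcal I}(O)$ be the distributions in $\mathcal M$ and $\overline{\mathcal M}$, respectively, that generate $O$. Define
$$\ell(O)=\inf\{L_O(\varphi):c(\varphi,\mu)\ge0\text{ for all }\mu\in\mathcal I(O)\},$$
$$\bar\ell(O)=\inf\{L_O(\varphi):c(\varphi,\mu)\ge0\text{ for all }\mu\in\overline{\mathcal I}(O)\},$$
$$a_*(O)=\inf\{\mu(\mathcal A):\mu\in\overline{\mathcal I}(O)\}.$$
Identification analysis delivers $\ell(O)$, the shortest length given the full observed distribution. Section 3 shows that valid inference delivers $\bar\ell(O)$.

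### 2.2 The Closure of Conditional Monotonicity

Under $\mathcal M(\mathcal G)$, the always-selected share is identified as $a(O)=\mathbb E\min\{s_0(X),s_1(X)\}$. The smallest and largest values of $\theta$ over $\mathcal I(O)$ are the generalized Lee bounds.

Call a pair of Borel sets $(E_+,E_-)$ *separable* if the following holds for all $k,l\ge0$. For $F^{\otimes(k+l)}$-almost every choice of $k$ points in $E_+$ and $l$ points in $E_-$, some $G\in\mathcal G$ contains all of the former and none of the latter. The two sets may overlap. Call $B$ *shattered* if $(B,B)$ is separable.

**Proposition 2 (Form of the closure).** A distribution $\mu$ with covariate marginal $F$ belongs to $\overline{\mathcal M(\mathcal G)}$ if and only if the sets
$$E_+(\mu)=\{x:\Pr(\text{marginal-in}\mid x)>0\},\qquad E_-(\mu)=\{x:\Pr(\text{marginal-out}\mid x)>0\}$$
form a separable pair. If $O$ is generated by the model, then
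$$a_*(O)=a(O)-\sup\int_{E_+\cap E_-}\min\{s_0,s_1,1-s_0,1-s_1\}\,dF,$$
where the supremum is over separable pairs with $E_+\supseteq\{\Delta>0\}$ and $E_-\supseteq\{\Delta<0\}$ almost everywhere.

The loss is all or nothing at each covariate value. Monotonicity holds in full outside $E_+\cap E_-$, and selection is unrestricted inside it.

## 3 Shortest Valid Prediction Sets for Always-Selected Units

### 3.1 Balanced-Completion Algorithm

Identify $\mathbb R^q$ with $(0,1)^q$ through an increasing homeomorphism in each coordinate. Divide every continuous coordinate of $W$ into $J_n=\lfloor n^{1/(2q+4)}\rfloor$ equal intervals. Together with the two selection indicators, this gives $K_n=4J_n^{q+2}\le4\sqrt n$ cells. Put
$$\delta_n=\frac{\alpha}{(n+1)^2},\qquad \varepsilon_n=\sqrt{\frac{K_n}{n}}+\sqrt{\frac{2\log(2/\delta_n)}{n}} .$$
A *completion* fills in the unobserved potential variables of all $2n$ units. We identify it with its pooled empirical distribution $\nu$.

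**Algorithm 1 (Balanced-completion prediction).**

1. Retain a completion if it lies in $H_{2n}$ and the cell frequencies of its two arms are within $2\varepsilon_n$ in $\ell_1$ distance.
2. Take as candidates the constant rule $1-\alpha+\delta_n$, and every cellwise constant rule with $c(\varphi,\nu)\ge\varepsilon_n+\delta_n$ for all retained $\nu$.
3. Output a candidate $\widehat\varphi_n$ that minimizes
$$\widehat L(\varphi)=\frac1n\sum_{i:D_i=0}S_i\int_0^1\varphi(X_i,Y_i,y)\,dy .$$

Here $D_i$ is the assignment, and $S_i$ and $Y_i$ are the realized values. Only finitely many histograms can occur, so the optimization reduces to a finite linear program.

Balance is checked on a coarse grid, but the model is imposed at the exact sample covariates. The next lemma shows that this suffices to recover the closure. Weak convergence refers to the compact space $[0,1]^q\times\mathcal U$.

**Lemma 1 (Limits of completions).** Let $F_n$ be the empirical distribution of the first $n$ terms of an independent sequence drawn from $F$. With probability one, the following holds simultaneously for all choices of $\nu_n\in\overline{\mathcal M}$ with covariate marginal $F_n$: every weak limit along a subsequence belongs to $\overline{\mathcal M}$. In addition, $\overline{\mathcal I}(O)$ is compact for every $O$.

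### 3.2 Finite-Sample Validity and Optimality

**Theorem 1 (Exact limit of distribution-free prediction).** Let $\mathcal M$ be any support model. Let $O$ be generated by a member of $\mathcal M$, with $p_0>0$.

1. For every $n$, every procedure that is valid on $\mathcal M$ satisfies $\mathbb E_O L_O(\widehat\varphi)\ge\bar\ell(O)$.
2. For every $n$, Algorithm 1 is valid on $\mathcal M$.
3. If $a_*(O)>0$, then Algorithm 1 satisfies $\mathbb E_O L_O(\widehat\varphi_n)\to\bar\ell(O)$.
4. Suppose $\mathcal M=\mathcal M(\mathcal G)$ and $a_*(O)=0$. Then every valid procedure has $\mathbb E_O\widehat\varphi(x,y_0,y_1)\ge1-\alpha$ at every point, and Algorithm 1 satisfies $\mathbb E_O L_O(\widehat\varphi_n)\to1-\alpha$.

The lower bounds apply even to procedures designed for the particular $O$, so the optimality holds distribution by distribution. For conditional monotonicity, parts 3 and 4 cover every case.

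The same completions give an interval for the average effect. Let $\widehat I_n$ be the closed convex hull of those $t\in[-1,1]$ for which some retained $\nu$ satisfies
$$\Big|\int_{\mathcal A}(y_1-y_0-t)\,d\nu\Big|\le2\varepsilon_n+4/J_n .$$

**Corollary 1 (Exact limit of honest intervals).** Every honest interval contains each value $\theta(\mu)$, for $\mu\in\overline{\mathcal I}(O)$ with $\mu(\mathcal A)>0$, with probability at least $1-\alpha$ under $O$. The interval $\widehat I_n$ is honest. If $a_*(O)>0$, its endpoints converge almost surely to the minimum and maximum of $\theta$ over $\overline{\mathcal I}(O)$.

## 4 Learning the Direction of Selection

### 4.1 A Necessary and Sufficient Condition

For independent uniform signs $\sigma_i$, let
$$R_n=\mathbb E\sup_{G\in\mathcal G}\Big|\frac1n\sum_{i=1}^n\sigma_i\mathbf 1_G(X_i)\Big| .$$
By symmetrization, $R_n\to0$ is equivalent to the Glivenko–Cantelli property $\sup_G|F_n(G)-F(G)|\to0$ (van der Vaart and Wellner, 1996, Sections 2.3–2.4).

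Let $\mathcal O_F$ be the observed distributions generated by $\mathcal M(\mathcal G)$ that have covariate marginal $F$ and $a(O)>0$.

**Theorem 2 (Attainability of generalized Lee inference).** For every $\mathcal G$ and $F$, the following are equivalent.

- (a) $\mathcal G$ is Glivenko–Cantelli for $F$.
- (b) No set of positive $F$-probability is shattered.
- (c) Some procedure valid on $\mathcal M(\mathcal G)$ has expected length converging to $\ell(O)$ at every $O\in\mathcal O_F$.
- (d) Some interval honest on $\mathcal M(\mathcal G)$ converges in probability to the generalized Lee bounds at every $O\in\mathcal O_F$.

When these hold, Algorithm 1 and $\widehat I_n$ attain the limits without knowledge of $F$.

Finite VC dimension is sufficient but not necessary. Suppose that $G$ is only known to be an increasing set, so that raising a covariate never turns a positive direction into a negative one. For $q\ge2$ this class has infinite VC dimension. If $F$ has a density, two draws from any set of positive probability are ordered with positive probability, and an ordered pair cannot be shattered. Hence (b) holds.

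**Corollary 2 (Unrestricted directions carry no information).** Suppose $F$ has no atoms and $\mathcal G$ realizes every labeling of every finite set. Then $\overline{\mathcal I}(O)$ contains every latent distribution that generates $O$, and $a_*(O)=\mathbb E(s_0+s_1-1)_+$. If $s_0+s_1\le1$ almost everywhere, every valid prediction set contains each possible outcome with probability at least $1-\alpha$.

The corollary covers all Borel sets, decision trees of unrestricted depth, and polynomial inequalities of unrestricted degree. It applies even when the true selection effect is a positive constant.

The Job Corps selection rates in J. H. Lee (2026) are 0.4220 and 0.4522, and their sum is below one. At such rates, and under the conditions of Corollary 2, an informative set requires a covariate region in which $s_0+s_1>1$. This does not contradict the asymptotic theory of Semenova (2025). It shows that conditions beyond conditional monotonicity are indispensable for uniform coverage.

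### 4.2 Split-Conformal Algorithm

Algorithm 1 establishes what is possible, but it is not designed for computation. A simpler rule needs one weighted classification fit. Fix a real-valued score $V(x,y)$ trained on separate data.

**Algorithm 2 (Split-conformal prediction with an unknown direction).**

1. From $n$ units in each arm, compute
$$\widehat a=1\wedge\inf_{G\in\mathcal G}\frac1n\Big\{\sum_{D_i=0}S_i\mathbf 1_G(X_i)+\sum_{D_i=1}S_i\mathbf 1_{G^c}(X_i)\Big\}.$$
2. Score $m$ further treated units by $V(X_i,Y_i)$ if selected and by $-\infty$ otherwise.
3. Let $j=\lfloor\alpha(m+1)\widehat a\rfloor$. Let $\widehat t$ be the $j$th largest score, with $\widehat t=+\infty$ if $j=0$.
4. Output $\widehat C(x)=\{y:V(x,y)\le\widehat t\}$ and the ITE set $\widehat C(x)-y_0$.

**Theorem 3 (Finite-sample coverage).** For all $\mathcal G$, $n$ and $m$, Algorithm 2 is valid on $\mathcal M(\mathcal G)$. For every $\mu\in\mathcal M(\mathcal G)$,
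$$\mathbb E\,\widehat a\le\mu(\mathcal A),\qquad \mathbb E|\widehat a-\mu(\mathcal A)|\le4R_n+2/\sqrt n .$$

If $m_1$ calibration units are selected, $\widehat t$ is the $(1-\alpha\widehat\pi)$ conformal quantile of J. H. Lee (2026) with $\widehat\pi=(m+1)\widehat a/(m_1+1)$. Overfitting the direction can only lower $\widehat a$. It therefore costs length and never coverage.

### 4.3 Optimal Rates for Linear Index Directions

Fix $\delta\in(0,1/2]$. A statistic $\widetilde a$ is an *honest share bound* if $\Pr_\mu\{\widetilde a\le\mu(\mathcal A)\}\ge1-\delta$ for all $\mu\in\mathcal M(\mathcal G)$. Its *shortfall* at $\mu$ is $\mathbb E_\mu(\mu(\mathcal A)-\widetilde a)_+$.

**Theorem 4 (Cost of certifying the share).** Let $q$ exceed a sufficiently large absolute constant. The following orders hold up to factors that depend only on $\delta$.

1. Let $\mathcal G$ consist of the sets $\{\gamma_0+\gamma^\top x\ge0\}$ in which $\gamma$ has at most $k$ nonzero entries. Suppose $q\ge k^3$ and $n\ge k\log q$. The smallest worst-case shortfall of an honest share bound is of order
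$$\sqrt{k\log q/n}.$$
2. Let $\mathcal G$ consist of all sets $\{\gamma_0+\gamma^\top x\ge0\}$, and suppose $n\ge q^2$. Under $\mu^\circ$, let $X\sim N(0,I_q)$ and let $S(0)=S(1)$ be a fair coin, with covariates, selection and outcomes independent. The smallest shortfall of an honest share bound at $\mu^\circ$ is of order
$$\frac{q^{5/12}(\log q)^{1/3}}{\sqrt n}.$$

The exponent $5/12$ balances two ways of hiding two-way selection. Switching units at distance more than $\lambda$ from the boundary create a covariate imbalance between the selected samples. This limits their undetected mass to order $q^{1/4}/(\lambda\sqrt n)$. Units within distance $\lambda$ must be found by searching over slabs, which costs $\sqrt{q\lambda\log(1/\lambda)/n}$.

## 5 Conclusion

For support models, distribution-free inference is governed by the identified set of the sample closure. Under conditional monotonicity, passing to the closure is harmless at every observed distribution with marginal $F$ exactly when the directions form a Glivenko–Cantelli class. An analyst who allows two-way selection must therefore restrict how its direction varies, or impose quantitative conditions on the selection probabilities.

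Two limitations remain. Theorem 1 gives neither a convergence rate nor an efficient algorithm, while Algorithm 2 has a rate but need not give the shortest sets. Also, smoothness and margin conditions are not support restrictions, so their value is outside the scope of Theorem 1.

## 6 Appendix: Proofs

**Proof of Proposition 1.** Let $\mu\in\overline{\mathcal M}$, and let $\nu_N$ be the empirical distribution of $N$ draws from $\mu$. By Definition 2, $\nu_N\in\mathcal M$ almost surely. For every bounded measurable function $h$ of $r$ units,
$$\mathbb E\int h\,d\nu_N^{\otimes r}\longrightarrow\int h\,d\mu^{\otimes r},\tag{1}$$
because a fraction at most $r^2/N$ of the index tuples contains a repetition.

Take $r=2n+1$. Let $h$ be $\mathbf 1_{\mathcal A}(\widehat\varphi-1+\alpha)$ evaluated at the last unit, with $\widehat\varphi$ computed from the records of the first $2n$. Validity on $\mathcal M$ makes the left side of (1) nonnegative. The limit is $\mathbb E_\mu c(\widehat\varphi,\mu)$.

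For an interval $\widehat I$ and $\mu(\mathcal A)>0$, take $r=2n$ and $h=\mathbf 1\{\operatorname{dist}(\theta(\mu),\widehat I)\le\eta\}$. Almost surely, $|\theta(\nu_N)-\theta(\mu)|\le\eta$ for large $N$, and then $\int h\,d\nu_N^{\otimes r}\ge1-\alpha$. Apply Fatou's lemma and (1), and let $\eta\downarrow0$. ∎

**Proof of Proposition 2.** Condition on the principal strata of a finite sample. The covariates are then independent. Those of marginal-in units have a distribution equivalent to $F$ restricted to $E_+(\mu)$, and likewise for marginal-out units and $E_-(\mu)$. The other units belong to every $T_G$. Hence all finite samples almost surely lie in some $T_G$ exactly when the pair is separable.

For $\mu\in\overline{\mathcal I}(O)$, the conditional marginal-in and marginal-out probabilities differ by $\Delta$. Thus $E_+(\mu)\supseteq\{\Delta>0\}$ and $E_-(\mu)\supseteq\{\Delta<0\}$. Outside the overlap, $\Pr(\mathcal A\mid x)=\min(s_0,s_1)$. Inside it, $\Pr(\mathcal A\mid x)\ge(s_0+s_1-1)_+$. These two expressions differ by $\min\{s_0,s_1,1-s_0,1-s_1\}$, which gives the lower bound on $a_*(O)$.

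Conversely, take a pair in the supremum. Couple $S(0)$ and $S(1)$ countermonotonically on the overlap and comonotonically elsewhere. Given $X$, draw each outcome from its observed conditional distribution, independently of selection. This distribution generates $O$ and attains the bound. Its marginal-in units lie in $E_+$ and its marginal-out units lie in $E_-$, so it belongs to the closure. ∎

**Proof of Lemma 1.** Fix $k$ and a countable base $B_1,B_2,\dots$ of open sets in $\mathcal U^k$. Choose continuous functions $g_j:\mathcal U^k\to[0,1]$ that are positive exactly on $B_j$. Let $N_j$ be the set of covariate tuples at which the section of $H_k$ misses $B_j$. Its complement is a projection of a Borel set, so $N_j$ is universally measurable. Because the sections are closed,
$$H_k^c=\bigcup_j N_j\times B_j .\tag{2}$$

For each $j$ and rational $\eta>0$, choose a continuous $h:[0,1]^{qk}\to[0,1]$ with $\int|h-\mathbf 1_{N_j}|\,dF^{\otimes k}\le\eta$. The strong law for bounded U-statistics, and the negligibility of repeated indices, give
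$$\limsup_n\int|h-\mathbf 1_{N_j}|\,dF_n^{\otimes k}\le\eta\quad\text{almost surely.}\tag{3}$$
Work on the event that $F_n\to F$ weakly and (3) holds for all of the countably many triples $(k,j,\eta)$. This event has probability one and does not depend on the choice of $\nu_n$.

Suppose $\nu_n\to\mu$ along a subsequence. Then $\mu$ has covariate marginal $F$. By (2), $\nu_n^{\otimes k}(N_j\times B_j)=0$, so
$$\int h\,g_j\,d\nu_n^{\otimes k}\le\int|h-\mathbf 1_{N_j}|\,dF_n^{\otimes k}.$$
The integrand on the left is continuous, and therefore $\int h\,g_j\,d\mu^{\otimes k}\le\eta$. It follows that $\int\mathbf 1_{N_j}\,g_j\,d\mu^{\otimes k}\le2\eta$. Letting $\eta\downarrow0$ gives $\mu^{\otimes k}(N_j\times B_j)=0$. By (2), $\mu\in\overline{\mathcal M}$.

The same argument applies when every $\nu_n$ has marginal $F$, since (3) is then trivial. The map $\mu\mapsto O(\mu)$ is continuous. Hence $\overline{\mathcal I}(O)$ is a closed subset of a compact space. ∎

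**Proof of Theorem 1.**

*Part 1.* Put $\bar\varphi=\mathbb E_O\widehat\varphi$. All members of $\overline{\mathcal I}(O)$ give the data the same distribution. By Proposition 1 and Fubini's theorem, $c(\bar\varphi,\mu)\ge0$ for all of them. Hence $\mathbb E_OL_O(\widehat\varphi)=L_O(\bar\varphi)\ge\bar\ell(O)$.

*Part 2.* The event that a given histogram comes from a retained completion is a projection of a Borel set. With a fixed tie-breaking rule, the algorithm is therefore universally measurable.

Fix $\mu\in\overline{\mathcal M}$. In either arm, consider the $\ell_1$ distance between the true latent cell frequencies and their probabilities. Its mean is at most $\sqrt{K_n/n}$, and changing one unit changes it by at most $2/n$. By McDiarmid's inequality, the event $\mathcal E_n$ that both distances are at most $\varepsilon_n$ has probability at least $1-\delta_n$.

On $\mathcal E_n$, the true completion $\nu$ is almost surely retained. Moreover, every cellwise constant rule satisfies
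$$|c(\varphi,\nu)-c(\varphi,\mu)|\le\varepsilon_n,\qquad|\widehat L(\varphi)-p_0L_O(\varphi)|\le\varepsilon_n .\tag{4}$$
Every candidate then has coverage at least $1-\alpha+\delta_n$. Overall coverage is at least $(1-\delta_n)(1-\alpha+\delta_n)\ge1-\alpha$.

*Part 3, Step 1: retained completions approach $\overline{\mathcal I}(O)$.* Realize the two arms as initial segments of infinite sequences. Work on the probability-one event on which Lemma 1 holds, the observed empirical distributions converge weakly, and $\mathcal E_n$ holds for all large $n$. The last property follows from $\sum\delta_n<\infty$.

Suppose retained completions $\nu_n$ converge to $\mu$ along a subsequence. Each $\nu_n$ belongs to $\mathcal M$, so Lemma 1 gives $\mu\in\overline{\mathcal M}$. The cell diameters and $\varepsilon_n$ tend to zero, so balance forces both completed arms to converge to $\mu$. Each completed arm agrees with its observed records. Hence $O(\mu)=O$ and $\mu\in\overline{\mathcal I}(O)$.

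*Step 2: a continuous, strictly feasible rule.* Let $\varphi$ be feasible in the definition of $\bar\ell(O)$, and let $\eta\in(0,1)$. By the Vitali–Carathéodory theorem, there is a lower semicontinuous $\psi$ with $\varphi\le\psi\le1$ everywhere and $L_O(\psi)\le L_O(\varphi)+\eta$. Choose continuous $\psi_j\ge0$ increasing to $\psi$.

The set $\mathcal A$ is both open and closed, so each $c(\psi_j,\cdot)$ is continuous. By monotone convergence, the increasing open sets
$$\{\mu:c(\psi_j,\mu)>-\eta\alpha a_*(O)\}$$
cover $\overline{\mathcal I}(O)$. By compactness, one of them contains it. For that $j$, put $\varphi^*=(1-\eta)\psi_j+\eta$. Then $L_O(\varphi^*)\le L_O(\varphi)+2\eta$ and
$$c(\varphi^*,\mu)=(1-\eta)c(\psi_j,\mu)+\eta\alpha\mu(\mathcal A)>0\quad\text{for all }\mu\in\overline{\mathcal I}(O).\tag{5}$$

*Step 3: convergence.* Let $\varphi_n^*$ be the cellwise supremum of $\varphi^*$. It converges uniformly to $\varphi^*$. Suppose it fails to be a candidate infinitely often. Then $c(\varphi_n^*,\nu_n)<\varepsilon_n+\delta_n$ for retained $\nu_n$ along a subsequence. By compactness and Step 1, a further subsequence converges to some $\mu\in\overline{\mathcal I}(O)$. This limit has $c(\varphi^*,\mu)\le0$, contradicting (5).

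Thus $\varphi_n^*$ is eventually a candidate, and (4) gives $\limsup L_O(\widehat\varphi_n)\le L_O(\varphi)+2\eta$. Since $\varphi$ and $\eta$ are arbitrary, $\limsup L_O(\widehat\varphi_n)\le\bar\ell(O)$ almost surely. Lengths are bounded by one, so the same bound holds for the expectations. Parts 1 and 2 give the reverse inequality.

*Part 4.* By compactness, some $\mu_0\in\overline{\mathcal I}(O)$ has $\mu_0(\mathcal A)=0$. Let $w$ be the always-selected unit with values $(x,y_0,y_1)$, and let $\mu_t$ mix $\mu_0$ with weight $1-t$ and a point mass at $w$ with weight $t$. Since $w$ belongs to every $T_G$, the distribution $\mu_t$ lies in the closure. Its always-selected stratum consists of $w$ alone. Proposition 1 gives $\mathbb E_{\mu_t}\widehat\varphi(x,y_0,y_1)\ge1-\alpha$. As $t\downarrow0$, the distribution of the data converges in total variation to that under $O$. This proves the first claim.

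The constant rule is always a candidate. By (4), $\limsup\mathbb E_OL_O(\widehat\varphi_n)\le1-\alpha$, and the first claim gives the reverse inequality. ∎

**Proof of Corollary 1.** The first statement is Proposition 1.

The function $\mathbf 1_{\mathcal A}(y_1-y_0-\theta(\mu))$ has $\mu$-integral zero. It is bounded by two in absolute value and varies by at most $2/J_n$ within a cell. On $\mathcal E_n$, its integral under the true completion is therefore at most $2\varepsilon_n+4/J_n$ in absolute value. Hence $\widehat I_n$ covers with probability at least $1-\delta_n$ throughout $\overline{\mathcal M}$.

If $a_*(O)>0$, then $\theta$ is continuous on the compact set $\overline{\mathcal I}(O)$ and attains its extremes. By the Borel–Cantelli lemma, $\widehat I_n$ eventually contains both.

Conversely, suppose accepted values $t_n$ converge to $t$ along a subsequence. By Step 1 above, their completions have a limit point $\mu\in\overline{\mathcal I}(O)$. It satisfies $\int_{\mathcal A}(y_1-y_0-t)\,d\mu=0$, so $t=\theta(\mu)$. ∎

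**Proof of Theorem 2.** We include a proof of Talagrand's equivalence, since Lemma 1 makes it short.

*(a) implies (b).* Suppose $B$ is shattered. Almost surely, some $G$ contains exactly those sample points of $B$ that have $\sigma_i=1$. Choose its trace on the sample without using the signs outside $B$. The terms outside $B$ then have mean zero, so $R_n\ge F(B)/2$.

*(b) implies (a).* Suppose $\limsup R_n>0$. By the reverse Fatou lemma, there is $\eta>0$ such that, with positive probability,
$$\Big|\frac1n\sum_{i=1}^n\sigma_i\mathbf 1_{G_n}(X_i)\Big|\ge\eta$$
for infinitely many $n$ and some $G_n\in\mathcal G$. Fix such a realization on which Lemma 1 holds and the empirical distribution of $(X_i,\sigma_i)$ converges to its population distribution.

Along a subsequence, the empirical distribution of $(X_i,\sigma_i,\mathbf 1_{G_n}(X_i))$ converges to that of some $(X,\sigma,Z)$. Here $\sigma$ is independent of $X$ and $|\mathbb E\sigma Z|\ge\eta$. Hence $Z$ is not a function of $X$, and $B=\{x:0<\Pr(Z=1\mid x)<1\}$ has positive probability.

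Declare unit $i$ marginal-in if $X_i\in G_n$ and marginal-out otherwise, with zero outcomes. The resulting empirical distributions belong to $\mathcal M(\mathcal G)$. By Lemma 1, their limit belongs to the closure. By Proposition 2, $B$ is shattered.

*(b) implies (c) and (d).* Let $O\in\mathcal O_F$ be generated with direction set $G$, and let $\mu\in\overline{\mathcal I}(O)$. The set $E_+(\mu)\cap E_-(\mu)$ is shattered and therefore null. Consequently, up to null sets,
$$E_+(\mu)=\{\Delta>0\}\subseteq G,\qquad E_-(\mu)=\{\Delta<0\}\subseteq G^c .$$
Thus $\mu(T_G)=1$. It follows that $\overline{\mathcal I}(O)=\mathcal I(O)$ and $a_*(O)=a(O)>0$. Apply Theorem 1 and Corollary 1.

*Each of (c) and (d) implies (b).* Suppose $B$ is shattered and $F(B)>0$. Let $S(0)=S(1)$ be a fair coin on $B$ and zero elsewhere, and let all outcomes be zero. The resulting $O$ lies in $\mathcal O_F$. It has $\ell(O)=0$, and both generalized Lee bounds equal zero.

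Proposition 2 with the pair $(B,B)$ gives $a_*(O)=0$. By part 4 of Theorem 1, every valid procedure has expected length at least $1-\alpha$. The distributions $\mu_t$ from that proof, with $(y_0,y_1)=(0,1)$, show that every honest interval contains $1$ with probability at least $1-\alpha$ under $O$. So (c) and (d) both fail. ∎

**Proof of Corollary 2.** Sample covariates are almost surely distinct, so $(\mathbb R^q,\mathbb R^q)$ is separable. Apply Proposition 2 and part 4 of Theorem 1. ∎

**Proof of Theorem 3.** For fixed $G$, the criterion in step 1 has mean $\mathbb E(s_0\mathbf 1_G+s_1\mathbf 1_{G^c})$. This is at least $\mu(\mathcal A)$, with equality at the true direction set. Evaluating the criterion at that set gives $\mathbb E\widehat a\le\mu(\mathcal A)$.

It also follows that $|\widehat a-\mu(\mathcal A)|$ is at most the sum of the uniform deviations of the two averages. Multiplying the terms of a Rademacher sum by $S_i\in\{0,1\}$ cannot increase its expected supremum. Symmetrization therefore bounds the two expected deviations by $2R_n$ and $2(R_n+n^{-1/2})$.

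Draw an independent unit from $\mu$ and score it as in step 2, using $S(1)$ and $Y(1)$. Conditional on $\widehat a$, its score is exchangeable with the $m$ calibration scores. It exceeds $\widehat t$ only if fewer than $j$ of the other scores are at least as large. At most $j$ of the $m+1$ scores can have this property. Since $\mathcal A\subseteq\{S(1)=1\}$,
$$\Pr\{\mathcal A,\ Y(1)\notin\widehat C(X)\}\le\frac{\mathbb Ej}{m+1}\le\alpha\,\mathbb E\widehat a\le\alpha\,\mu(\mathcal A).\qquad∎$$

**Proof of Theorem 4.** Constants $C$ depend only on $\delta$.

*A reduction for the lower bounds.* Start from a distribution in which $S(0)=S(1)$ is an independent fair coin and the outcomes are independent of everything else. For a random index $\gamma$, set $s_1=1/2$ and $s_0=1/2-\Delta_\gamma$, and couple the selections comonotonically. Suppose that $|\Delta_\gamma|\le1/2$, that $\Delta_\gamma$ has the sign of $\gamma^\top x$, and that $\mathbb E(\Delta_\gamma)_+=\zeta$ for all $\gamma$. Each alternative then lies in $\mathcal M(\mathcal G)$ and has share $1/2-\zeta$.

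A control record has likelihood ratio $1-2\Delta_\gamma(X)(2S-1)$, and treated records are unchanged. With $\gamma'$ an independent copy of $\gamma$, the mixture of alternatives satisfies
$$1+\chi^2\le\mathbb E_{\gamma,\gamma'}\exp\{4n\,\mathbb E_X\Delta_\gamma\Delta_{\gamma'}\}.\tag{6}$$
If $\chi^2\le1/4$, the total variation distance is at most $1/4$. An honest bound is then at most $1/2-\zeta$ with probability at least $1-\delta-1/4\ge1/4$ under the original distribution. Its shortfall is at least $\zeta/4$.

*Part 1.* By Hoeffding's inequality at the true $G$, the statistic $\widehat a-\sqrt{\log(1/\delta)/n}$ is honest. A class of VC dimension $v\ge1$ has $R_n\le C\sqrt{v/n}$, and here $v\le Ck\log q$. Theorem 3 gives the upper bound.

For the lower bound, form $k$ blocks of $\lfloor q/k\rfloor$ coordinates. Let $X$ have independent uniform signs in one uniformly chosen block and zeros elsewhere. Let $\gamma$ have one uniformly placed entry equal to one in each block, and zeros elsewhere. Put $\Delta_\gamma=\kappa\gamma^\top x$ with $\kappa^2=k\log q/(24n)$. Then $\zeta=\kappa/2$.

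We have $\mathbb E_X\Delta_\gamma\Delta_{\gamma'}=\kappa^2M/k$, where $M$ is binomial with $k$ trials and success probability $1/\lfloor q/k\rfloor\le2k/q$. The right side of (6) is
$$\mathbb Eq^{M/6}\le\exp(2k^2q^{-5/6})\le\exp(2q^{-1/6}),$$
which is at most $5/4$ for large $q$.

*Part 2, lower bound.* Put $\lambda=q^{-1/6}(\log q)^{-1/3}$, so that the claimed rate is $r_n=q^{1/4}/(\lambda\sqrt n)$. Let $\gamma$ be uniform on the unit sphere, and set
$$\Delta_\gamma(x)=\kappa\,\frac{\gamma^\top x}{\lambda}\exp\Big\{-\frac{(\gamma^\top x)^2}{2\lambda^2}\Big\},\qquad4n\kappa^2\lambda^4=\frac{\sqrt q}{20}.$$
Since $n\ge q^2$, we have $|\Delta_\gamma|\le\kappa\le1/2$. Write $\rho=\gamma^\top\gamma'$. Gaussian integration gives
$$\zeta=\frac{\kappa\lambda}{\sqrt{2\pi}\,(1+\lambda^2)}\asymp r_n,\qquad\mathbb E_X\Delta_\gamma\Delta_{\gamma'}=\frac{\kappa^2\lambda^4\rho}{\{(1+\lambda^2)^2-\rho^2\}^{3/2}}.$$
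The second identity follows by passing to the independent variables $(\gamma\pm\gamma')^\top X/\sqrt2$, whose variances are $1\pm\rho$.

On $\{\rho\le1/2\}$, the exponent in (6) is at most $\sqrt q|\rho|/10$. We have $\mathbb Eq\rho^2=1$ and $\mathbb Ee^{t\sqrt q\rho}\le e^{t^2/2}$. By $e^z\le1+ze^z$ and the Cauchy–Schwarz inequality, this region contributes at most
$$1+\tfrac1{10}(2e^{1/50})^{1/2}<1.15 .$$

On $\{\rho>1/2\}$, put $t=1-\rho^2<3/4$. We claim that
$$\frac{\sqrt q}{(t+\lambda^2)^{3/2}}\le4q\log(1/t).$$
If $t\ge q^{-1/3}$, the left side is at most $q$, and $4\log(4/3)>1$. If $t<q^{-1/3}$, it is at most $\sqrt q/\lambda^3=q\log q\le3q\log(1/t)$.

The integrand in (6) is therefore at most $t^{-q/5}$. The density of $\rho$ is at most $\sqrt q\,t^{(q-3)/2}$. This region contributes at most $\sqrt q\,(3/4)^{3q/10-3/2}$, which tends to zero. Hence $\chi^2\le1/4$ for large $q$.

*Part 2, construction of an honest bound.* Let $\psi(x)=(1,x)/\|(1,x)\|$ and $\omega=\lambda/\sqrt q$. For a unit vector $u\in\mathbb R^{q+1}$, put
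$$h_u=\mathbf 1\{0\le u^\top\psi\le\omega\}-\mathbf 1\{-\omega\le u^\top\psi<0\}.$$
Let $b=\mathbb E\{\Delta(X)\psi(X)\}$. If the true direction set is $\{u^\top\psi\ge0\}$, then $\Delta\,u^\top\psi=|\Delta|\,|u^\top\psi|$. Splitting according to whether $|u^\top\psi|\le\omega$ gives $\mathbb E|\Delta|\le\mathbb E\Delta h_u+\|b\|/\omega$. Therefore
$$2\mu(\mathcal A)=p_0+p_1-\mathbb E|\Delta|\ge p_0+p_1-\mathbb E\Delta h_u-\|b\|/\omega.\tag{7}$$

Write $(X_i^d,S_i^d)$ for the records in arm $d$ and $\widehat p_d$ for its selection rate. Define
$$Z(u)=\frac1n\sum_i\{S_i^1h_u(X_i^1)-S_i^0h_u(X_i^0)\},\qquad\xi_i=S_i^1\psi(X_i^1)-S_i^0\psi(X_i^0).$$
Let $Q$ be the average of $\xi_i^\top\xi_j$ over $i\ne j$, so that $\mathbb EQ=\|b\|^2$. Let $\Sigma=\mathbb E\psi\psi^\top$, with Frobenius norm $\beta$. The covariance $\Gamma$ of $\xi_i$ satisfies $\Gamma\preceq2\Sigma$. Hence
$$\operatorname{Var}Q=\frac{4b^\top\Gamma b}{n}+\frac{2\operatorname{tr}\Gamma^2}{n(n-1)}\le\frac{8\beta\|b\|^2}{n}+\frac{16\beta^2}{n^2}.\tag{8}$$
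The control-arm estimate $\widehat\Sigma$ satisfies $\mathbb E\|\widehat\Sigma-\Sigma\|_F^2\le1/n$. Put $\widehat\beta=\|\widehat\Sigma\|_F+\sqrt{3/(\delta n)}$.

By Chebyshev's inequality, each of the following has probability at least $1-\delta/3$:

- $\beta\le\widehat\beta$;
- $\|b\|\le C(\sqrt{Q_+}+\sqrt{\beta/n})$, which follows from (8) by solving a quadratic inequality in $\|b\|$;
- at the true $u$, the statistic $\widehat p_0+\widehat p_1-Z(u)$ exceeds its mean by at most $C/\sqrt n$.

By (7), the following bound is honest for every covariate distribution:
$$\widetilde a=\frac12\Big\{\widehat p_0+\widehat p_1-\sup_uZ(u)-\frac C\omega\Big(\sqrt{Q_+}+\sqrt{\widehat\beta/n}\Big)-\frac C{\sqrt n}\Big\}.$$

*Part 2, shortfall at $\mu^\circ$.* Here $b=0$ and $\mathbb EZ(u)=0$ for all $u$. By symmetry, $\Sigma$ is diagonal with entries at most $1/(q-2)$. Thus $\beta$ and $\mathbb E\widehat\beta$ are at most $C/\sqrt q$. By (8), the term containing $1/\omega$ has mean at most $Cq^{-1/4}/(\omega\sqrt n)=Cr_n$.

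Write $u=(u_0,u_1)$. For large $q$,
$$\Pr(|u^\top\psi|\le\omega)\le\Pr(|u_0+u_1^\top X|\le2\lambda)+\Pr(1+\|X\|^2>4q)\le5\lambda .$$
To see this, note that either $\|u_1\|\ge1/2$, or $[-2\lambda,2\lambda]$ is at distance at least $1/2$ from $u_0$. In both cases the normal density on that interval is at most one. The second probability is at most $1/q$ by Chebyshev's inequality.

We use the following maximal inequality (Chernozhukov, Chetverikov and Kato, 2014, Corollary 5.1). For a class of sets of VC dimension $v\ge1$ whose probabilities are at most $t\le1/2$, the expected uniform deviation of the empirical measure is at most an absolute constant times
$$\sqrt{vt\log(1/t)/n}+v\log(1/t)/n .$$

The process $Z$ is a signed sum of four centered empirical processes. Each is indexed by intersections of $\{S=1\}$ with two halfspaces in $\psi$, so $v\le Cq$, and we may take $t=5\lambda$. Since $n\ge q^2$,
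$$\mathbb E\sup_u|Z(u)|\le C\sqrt{q\lambda\log q/n}+Cq\log q/n\le Cr_n .$$
The remaining terms are of order $n^{-1/2}$, so the shortfall is at most $Cr_n$. ∎
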